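# Risk Correction Is Optimally Robust to Instance-Dependent Inexact Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial and complementary multi-label learning, annotators rule out some of the irrelevant labels of each instance. A recent consistent approach assumes that each label is ruled out at a constant rate, and it wraps part of an unbiased risk estimator in an absolute value to reduce overfitting. Under that assumption the correction vanishes as the sample grows. We ask what it does when the assumption fails because obviously irrelevant labels are ruled out more often. We prove that, with the sigmoid loss, the corrected estimator attains at most three times the Bayes Hamming risk, however much the rates vary. No Bayes-consistent learner for constant rates can guarantee a smaller factor. More generally, we determine the exact trade-off: a factor $c\in[1,2]$ under constant rates is compatible with the factor $2+(\sqrt c-\sqrt{2c-2})^2$ under instance-dependent rates, and with nothing smaller. The guarantee is lost if the correction is removed or the cross-entropy loss is used. For the ranking loss, no learner attains any finite factor.

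## 1 Introduction

Multi-label classification (MLC) assigns a set of relevant labels to each instance. Complete label sets are expensive to collect. Partial multi-label learning (Xie & Huang, 2018) and complementary multi-label learning (Gao et al., 2023) therefore work with data in which only some irrelevant labels have been excluded.

Wang et al. (2026) treat both problems with the COMES framework. They assume that an irrelevant label is excluded with a probability that does not depend on the instance. Given the class priors, they obtain unbiased estimators for the Hamming loss (COMES-HL) and the ranking loss (COMES-RL). One term of the first estimator can be negative, and they replace it by its absolute value. Such *risk corrections* originate in positive-unlabeled (PU) learning and related problems (Kiryo et al., 2017; Lu et al., 2020; Hammoudeh & Lowd, 2020). The existing analyses show that a correction does no asymptotic harm, because its bias decays exponentially when the model of annotation is right.

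Exclusion is cheap because some labels are obviously irrelevant, which suggests that the obvious cases are excluded more often. The corrected term can then be negative in expectation, and the correction persists at every sample size. This raises our question: **what does the corrected estimator learn when the exclusion rates depend on the instance, and can any method do better?**

Wang et al. leave instance-dependent rates open. In PU learning, guarantees for such rates use known rates (Coudray et al., 2023), parametric models (Rejchel et al., 2024), separable classes or a specified link to the posterior (Gerych et al., 2022), or additional confidence scores (Kumagai et al., 2026). The closest work assumes only monotonicity. Then the observed posterior orders the instances correctly (He et al., 2018; Bekker & Davis, 2020), and Kato et al. (2019) cut this ordering so that the predicted class frequency equals the prior. Their rule is not Bayes-consistent even for constant rates. Mansouri & Ben-David (2025) prove multiplicative guarantees for a different obstacle, an unknown prior. To our knowledge, neither the limiting risk of corrected estimators nor the best attainable factor was known for monotone rates. We make three contributions, compared with existing rules in Table 1.

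- We show that COMES-HL with the sigmoid loss is within a factor 3 of the Bayes risk under all monotone rates, and we give estimation error bounds. The same factor holds for the non-negative PU risk of Kiryo et al.
- We determine the optimal trade-off between the two regimes over all learners. Risk correction and prior matching are its endpoints, and a new family of estimators attains the points between them.
- We show that the correction cannot be dropped, that cross-entropy cannot replace the sigmoid loss, and that no constant factor is possible for the ranking loss.

**Table 1.** Worst-case ratio of the Hamming risk to the Bayes risk, for population objectives and unrestricted models. The last column is proved in this paper.

| Approach | Constant rates | Monotone rates |
|---|---|---|
| Unbiased estimator (du Plessis et al., 2014) | 1 | $\infty$ |
| COMES-HL, cross-entropy loss | 1 | $\infty$ |
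| COMES-HL, sigmoid loss | 1 | 3 |
| Prior matching (Kato et al., 2019) | 2 | 2 |
| Estimator of Section 3.3 | $c$ | $2+(\sqrt c-\sqrt{2c-2})^2$ |

## 2 Preliminaries

This section fixes notation and recalls the corrected estimator.

### 2.1 Multi-Label Classification

Let $x\in\mathbb R^d$ be an instance and $y\in\{0,1\}^q$ its label vector. Write
$$a_j(x)=P(y_j=0\mid x),\qquad \theta_j=\mathbb E[a_j]\in(0,1).$$
The class priors $\pi_j=1-\theta_j$ are known, as in the experiments of Wang et al. The Hamming risk of a possibly randomized predictor $f$ is $R_{\rm H}(f)=\frac1q\sum_jP(f_j(x)\ne y_j)$. The ranking risk $R_{\rm R}$ of a score vector is the expected number of relevant–irrelevant label pairs in the wrong order, with ties counted as $1/2$. The Bayes risks are $R_{\rm H}^*$ and $R_{\rm R}^*$.

### 2.2 Multi-Label Classification under Inexact Supervision

The learner sees $n$ independent copies of $(x,s)$, where $s\in\{0,1\}^q$ and $s\ge y$. Label $j$ is *excluded* if $s_j=0$. Let $\hat{\mathbb E}$ denote the average over all instances, and $\hat{\mathbb E}_j$ the average over the $n_j$ instances with $s_j=0$. For each $j$, COMES-HL (Wang et al., 2026, Eq. 8) minimizes
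$$\hat J_j(g)=\Big|\hat{\mathbb E}[\ell(g,1)]-\theta_j\hat{\mathbb E}_j[\ell(g,1)]\Big|+\theta_j\hat{\mathbb E}_j[\ell(g,0)]\tag{1}$$
over a class $\mathcal G$ of real-valued functions.

Unless stated otherwise, $\ell$ is the sigmoid loss, $\ell(z,1)=1/(1+e^z)=1-\ell(z,0)$. We predict $f_j=\mathbb I(g_j>Z)$, where $Z$ is a standard logistic variable. Thus $\ell(g_j(x),1)$ is the probability of predicting "irrelevant". Corollary 1 also treats the usual threshold of zero.

## 3 Methodology

We first describe the instance-dependent model. We then analyze the first-order strategy, prove its optimality, and turn to the second-order strategy.

### 3.1 Data Generation Process

Let $p_j(x)=P(s_j=0\mid x,y_j=0)$ be the exclusion rate. We assume $p_j>0$ where $a_j>0$, and set $p_j=0$ elsewhere.

**Assumption 1 (monotone rates).** For every $j$, if $a_j(x)<a_j(x')$, then $p_j(x)\le p_j(x')$.

This slightly weakens the probabilistic gap assumption of He et al. (2018), in the form stated by Bekker & Davis (2020). Let $\mathcal M$ be the class of distributions satisfying it. Dependence between labels, or between exclusions, is unrestricted. The class $\mathcal M$ contains the class $\mathcal C$ of Wang et al., in which each $p_j$ is constant on $\{a_j>0\}$. It also contains every problem with deterministic labels and *arbitrary* positive rates.

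We now fix a label and omit its index. Define
$$w(x)=\frac{p(x)}{P(s=0\mid y=0)},\qquad r(x)=a(x)w(x)=\theta\,\frac{P(s=0\mid x)}{P(s=0)}.$$
The function $r$ is bounded, has mean $\theta$, and is determined by the prior and the observed distribution. Under constant rates, $r=a$. The next lemma is essentially the known order-preservation property.

**Lemma 1.** *Under Assumption 1, both $a$ and $w$ are non-decreasing functions of $r$.*

Appendix A.1 gives the proof. A *rule* is a function $h$ with values in $[0,1]$, read as the probability of predicting "irrelevant". Its risk and the Bayes risk are
$$R(h)=\mathbb E[(1-a)h+a(1-h)],\qquad R^*=\mathbb E[\min(a,1-a)].$$
For $t\in[0,1]$, the *threshold rule* $h_t$ is the rule of mean $t$ that equals 1 above some level of $r$, equals 0 below it, and is constant on it. By Lemma 1, some $h_t$ is Bayes optimal, although the data need not reveal which.

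### 3.2 First-Order Strategy

For $h=\ell(g,1)$, put $D(h)=\mathbb E[(1-r)h]$ and $V(h)=\mathbb E[r(1-h)]$. The uncorrected estimator, the estimator (1), and the non-negative estimator of Kiryo et al. converge respectively to
$$U=D+V,\qquad J=|D|+V,\qquad J^+=\max(D,0)+V.$$
Since $D(h)=\mathbb E[h]-\theta+V(h)$ and $V\ge0$,
$$J(h)=\max\{U(h),\ \theta-\mathbb E[h]\}=\max\{U(h),\ |\mathbb E[h]-\theta|\}.\tag{2}$$
The correction therefore charges a rule at least its disagreement with the class prior. That disagreement is a lower bound on $R(h)$ under every annotation process. Alignment with the prior has also been used as an explicit training objective (Zhao et al., 2022).

Let $J^*$ be the infimum of $J$ over all rules, and define
$$\psi(\varepsilon)=\inf_{\lambda>0}\Big\{\frac\varepsilon\lambda+P(y=0,\ w<\lambda)\Big\},\qquad\Psi(\varepsilon)=\varepsilon+2\psi(\varepsilon).$$
Always $\Psi(\varepsilon)\to0=\Psi(0)$ as $\varepsilon\to0$. If $w\ge w_->0$ on $\{a>0\}$, then $\Psi(\varepsilon)\le(1+2/w_-)\varepsilon$.

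**Theorem 1.** *Under Assumption 1, every rule $h$ satisfies*
$$R(h)\le3R^*+\Psi\big(J(h)-J^*\big).$$
*The same inequality holds with $J^+(h)-\inf J^+$ in place of $J(h)-J^*$.*

Appendix A.2 gives the proof. The variation of the rates affects only the remainder term and leaves the factor 3 unchanged.

For finite samples, let $\mathcal H=\{\ell(g,1):g\in\mathcal G\}$. Let $\mathfrak R_m$ and $\mathfrak R^j_m$ be its Rademacher complexities for $m$ draws of $x$, and of $x$ given $s_j=0$. Define the estimation and approximation errors
$$\xi_j=2\mathfrak R_n+\sqrt{\tfrac{\ln(4q/\delta)}{2n}}+2\theta_j\Big(2\mathfrak R^j_{n_j}+\sqrt{\tfrac{\ln(4q/\delta)}{2n_j}}\Big),\qquad \zeta_j=\sup_t\inf_{h\in\mathcal H}\mathbb E\big[(1+2r_j)|h-h_{j,t}|\big],$$
with $\xi_j=\infty$ if $n_j=0$.

**Theorem 2.** *Let $\hat f$ be obtained by minimizing (1). On $\mathcal M$, with probability at least $1-\delta$,*
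$$R_{\rm H}(\hat f)\le3R_{\rm H}^*+\frac1q\sum_j\Psi_j(2\xi_j+\zeta_j).$$
*On $\mathcal C$, the factor 3 can be replaced by 1.*

Appendix A.3 gives the proof. It also exhibits distribution-independent classes $\mathcal G_n$ for which $\zeta_j\to0$, and $\xi_j\to0$ in probability. We call such a sequence of classes *flexible*.

**Corollary 1.** *With flexible classes, $\limsup_n\mathbb E[R_{\rm H}(\hat f)]\le3R^*_{\rm H}$ on $\mathcal M$. The risk converges to $R^*_{\rm H}$ if the rates are constant or the labels are deterministic. These statements also hold for the threshold $Z=0$ if no $r_j(x)$ has an atom in $(0,\infty)$. Without that condition they hold for $Z=0$ with 5 in place of 3.*

Appendix A.4 gives the proof. Both the correction and the choice of loss matter.

**Proposition 1.**

*(a) For every $\theta$, there are distributions in $\mathcal M$ with $R^*=0$ on which the minimizer of $U$ has risk arbitrarily close to $\theta$.*

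*(b) Let $\ell$ be the cross-entropy loss. Suppose Assumption 1 holds, $a>0$ almost surely, $\operatorname{ess\,sup}a=1$, and the rate is not almost surely constant. Then every minimizing sequence of the population version of (1), over all bounded $g$, satisfies $P(g>0)\to0$.*

Appendix A.5 gives the proof. Cross-entropy is the loss used in the COMES-HL experiments. By part (b), an arbitrarily slight monotone bias makes an unrestricted model stop predicting the label. Its risk then tends to $\pi$, however small $R^*$ is.

The correction also gives a guarantee without monotonicity, though the factor then depends on the rates.

**Proposition 2.** *For arbitrary rates with $w_-\le w\le w_+$ on $\{a>0\}$, every rule satisfies*
$$\frac{w_-}{2-w_-}R(h)\le J(h)\le(2w_+-1)R(h).$$

Appendix A.6 gives the proof. Minimizing $J$ over any model class is therefore within a factor $(2w_+-1)(2-w_-)/w_-$ of the best risk in that class.

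### 3.3 The Optimal Trade-off

A learner maps the sample and the priors to a possibly randomized predictor $\hat f_n$. We borrow two terms from algorithms with predictions (Lykouris & Vassilvitskii, 2018). A learner is *$c$-consistent* if $\limsup_n\mathbb E[R_{\rm H}(\hat f_n)]\le cR^*_{\rm H}$ throughout $\mathcal C$. It is *$\gamma$-robust* if the same holds with $\gamma$ throughout $\mathcal M$. Put
$$\Gamma(c)=2+\big(\sqrt c-\sqrt{2c-2}\big)^2,\qquad1\le c\le2.$$

**Theorem 3.** *Fix any $q$ and any class priors. If a learner is $c$-consistent and $\gamma$-robust with $c\in[1,2]$, then $\gamma\ge\Gamma(c)$. In particular, no learner is $\gamma$-robust with $\gamma<2$.*

Appendix A.7 gives the proof. Since $\Gamma(1)=3$, the corrected estimator is as robust as any learner that is Bayes-consistent for constant rates.

To attain the rest of the curve, let $c\in(1,2]$ and minimize
$$\hat\Phi_j(g)=\Big[\hat J_j(g)-c\inf_{\mathcal G}\hat J_j\Big]_++\frac{c-1}4\Big(\theta_j\hat{\mathbb E}_j[\ell(g,0)]+2\big|\hat{\mathbb E}[\ell(g,1)]-\theta_j\big|\Big).\tag{3}$$
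In the population, this moves the predicted frequency towards the prior for as long as the corrected risk stays within $c$ times its minimum.

**Theorem 4.** *Let $\hat f$ be obtained by minimizing (3). On $\mathcal M$, with probability at least $1-\delta$,*
$$R_{\rm H}(\hat f)\le\Gamma(c)R^*_{\rm H}+\frac1q\sum_j\Psi_j\Big(\frac{32(\xi_j+\zeta_j)}{c-1}\Big).$$
*On $\mathcal C$, the factor $\Gamma(c)$ can be replaced by $c$. With flexible classes, this learner is $c$-consistent and $\Gamma(c)$-robust.*

Appendix A.8 gives the proof. Theorems 2–4 determine the trade-off completely. The curve is steep at $c=1$: conceding 5% under constant rates lowers the factor from 3 to about 2.5. At $c=2$, the population minimizer is $h_\theta$, the rule of Kato et al. (2019).

### 3.4 Second-Order Strategy

Without flooding, the population objective of COMES-RL is
$$\sum_{j<k}\mathbb E\big[r_j\,\ell(g_j-g_k,0)+r_k\,\ell(g_j-g_k,1)\big].\tag{4}$$
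It compares values of $r$ across labels. Assumption 1 does not preserve such comparisons.

**Theorem 5.** *Let $0<\varepsilon<1/2$.*

*(a) For $q=2$, there are two distributions in $\mathcal M$ with $R^*_{\rm R}=\varepsilon/2$ such that every learner, at every sample size, has expected ranking risk at least $1/4$ on one of them.*

*(b) For $q=2$, there is a distribution in $\mathcal M$ with $R^*_{\rm H}=\varepsilon/6$ on which every minimizing sequence of (4) eventually has ranking risk at least $(1-\varepsilon)/3$.*

*(c) The randomized predictor of Corollary 1, used as a score vector, satisfies $\limsup_n\mathbb E[R_{\rm R}(\hat f)]\le3\binom q2R^*_{\rm H}$ on $\mathcal M$.*

Appendix A.9 gives the proof. No finite multiple of $R^*_{\rm R}$ can be guaranteed. When labels are nearly deterministic, the first-order strategy still ranks well, whereas the second-order strategy can fail.

## 4 Conclusion

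Risk correction was introduced to control overfitting. We showed that, with the sigmoid loss, it also protects against monotone annotation bias as well as any consistent method can. We also found the exact cost of further protection. The results require the class priors to be supplied, for example from a small precisely annotated sample. They concern minimizers of the full-sample objective, and we have not studied mini-batch optimization or run experiments.

## A Proofs

### A.1 Proof of Lemma 1

If $a(x)<a(x')$, then $w(x)\le w(x')$ and $w(x')>0$, so $r(x)<r(x')$. Hence $r(x)\ge r(x')$ implies $a(x)\ge a(x')$. If the latter inequality is strict, Assumption 1 gives $w(x)\ge w(x')$. If $a(x)=a(x')>0$, the same follows from $w=r/a$. If $a(x)=a(x')=0$, both values of $w$ are zero. ∎

### A.2 Proof of Theorem 1

Let $b\ge0$ be a bounded non-decreasing function of $r$, and let $b^\downarrow$ be its non-increasing rearrangement on $(0,1)$. The Neyman–Pearson lemma gives
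$$\mathbb E[bh]\le\mathbb E[bh_t]=\int_0^tb^\downarrow\qquad\text{whenever }\mathbb E[h]\le t.\tag{5}$$
By Lemma 1, this applies to $a$, $w$ and $r$, and $r^\downarrow=a^\downarrow w^\downarrow$ almost everywhere. Define
$$v(t)=V(h_t)=\int_t^1r^\downarrow,\qquad u(t)=U(h_t)=t-\theta+2v(t),$$
$$e(t)=R(h_t)=t-\theta+2\int_t^1a^\downarrow,\qquad F(t)=J(h_t)=\max\{u(t),|t-\theta|\}.$$
The functions $u$ and $F$ are continuous and convex. The function $e$ is 1-Lipschitz and has minimum $R^*$.

For a rule $h$ with mean $t$, put $G(h)=\mathbb E[r(h_t-h)]\ge0$. Then
$$V(h)=v(t)+G(h),\qquad U(h)=u(t)+2G(h),\qquad J(h)\ge F(t).\tag{6}$$
In particular, $J^*=\min F$.

**Lemma 2.** *For all $t$, $\;F(t)\le e(t)\le2R^*+|t-\theta|$. In particular, $J^*\le R^*$.*

*Proof.* Write $e(t)=\int_0^t(1-a^\downarrow)+\int_t^1a^\downarrow$. The two integrals differ by $|t-\theta|$. Either $a^\downarrow\ge1/2$ on $(0,t)$ or $a^\downarrow\le1/2$ on $(t,1)$, so one of them is at most $R^*$. Thus $|t-\theta|\le e(t)\le2R^*+|t-\theta|$.

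Next, $r^\downarrow-a^\downarrow=a^\downarrow(w^\downarrow-1)$ integrates to zero, and it is first non-negative and then non-positive. Hence $\int_t^1r^\downarrow\le\int_t^1a^\downarrow$, which gives $u\le e$. ∎

**Lemma 3.** *If $\mathbb E[h]\le t$, then $R(h)\le e(t)+2\psi\big(\mathbb E[r(h_t-h)]\big)$.*

*Proof.* We have $R(h)-e(t)=\mathbb E[h]-t+2\mathbb E[a(h_t-h)]$. For $\lambda>0$, decompose
$$a=r/\lambda-a(w/\lambda-1)_++a(1-w/\lambda)_+.$$
Inequality (5) applies to $b=a(w/\lambda-1)_+$. The last term has mean at most $P(y=0,w<\lambda)$. Therefore
$$\mathbb E[a(h_t-h)]\le\mathbb E[r(h_t-h)]/\lambda+P(y=0,w<\lambda).$$
Take the infimum over $\lambda$. ∎

**Lemma 4.** *Every rule satisfies $G(h)\le J(h)-J^*$.*

*Proof.* Let $t=\mathbb E[h]$, $G=G(h)$ and $t'=\min(t+G,1)$. The slope of $u$ is at most 1, so $u(t')\le u(t)+G=U(h)-G$. If $t'=t+G$, then also $\theta-t'=(\theta-t)-G$. If $t'=1$, then $F(t')=u(t')$. In both cases, the first expression in (2) gives $J^*\le F(t')\le J(h)-G$. ∎

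*Proof of Theorem 1.* Let $t=\mathbb E[h]$ and $\varepsilon=J(h)-J^*$. By (2) and Lemma 2, $|t-\theta|\le J(h)\le R^*+\varepsilon$. Lemmas 2–4 then give
$$R(h)\le2R^*+|t-\theta|+2\psi(\varepsilon)\le3R^*+\Psi(\varepsilon).$$

Now let $\varepsilon=J^+(h)-\inf J^+$, and note that $\inf J^+\le J^*\le R^*$. If $D(h)\ge0$, then $J(h)-J^*\le\varepsilon$, and the first part applies.

If $D(h)<0$, then $D(h_t)\le D(h)<0<1-\theta=D(h_1)$. So some $t'>t$ has $D(h_{t'})=0$, that is, $v(t')=\theta-t'$. We have $J^+(h)=V(h)$ and $J^+(h_{t'})=v(t')$, whence
$$0\le\mathbb E[r(h_{t'}-h)]=V(h)-v(t')\le\varepsilon.$$
Also $|t'-\theta|=v(t')\le J^+(h)\le R^*+\varepsilon$. Lemmas 2 and 3, applied at $t'$, finish the proof. ∎

### A.3 Proof of Theorem 2

We use the following standard bound (Mohri et al., 2012, Theorem 3.1). For a $[0,1]$-valued class and $m$ independent draws, each one-sided uniform deviation between empirical and true means is at most $2\mathfrak R_m+\sqrt{\ln(1/\delta')/(2m)}$, with probability at least $1-\delta'$.

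Given $n_j$, the instances with $s_j=0$ are independent draws of $x$ given $s_j=0$. Apply the bound with $\delta'=\delta/(4q)$, in both directions, to these $q$ samples and to the whole sample. The union bound does not need the samples to be independent of one another. By (2) and its empirical version, with probability at least $1-\delta$,
$$\sup_{\mathcal G}|\hat J_j-J_j|\le\xi_j\quad\text{for all }j.$$
Moreover, $|J(h)-J(h')|\le\mathbb E[(1+2r)|h-h'|]$, and a threshold rule attains $J^*$. So the minimizer of (1) has $J_j-J_j^*\le2\xi_j+\zeta_j$. Apply Theorem 1 and average over $j$. On $\mathcal C$ we have $r=a$ and $J=R$, which gives the factor 1. ∎

*Flexible classes.* Take refining finite partitions of $\mathbb R^d$ that generate the Borel sets and have $k_n=o(n)$ cells. Let $\mathcal G_n$ consist of the functions with $|g|\le\ln n$ that are constant on each cell. The complexity for $m$ draws is at most $\sqrt{k_n/m}$, and $n_j/n\to P(s_j=0)>0$, so $\xi_j\to0$. Martingale convergence gives $L^1$ approximation of each $h_t$. This is uniform in $t$ because $\|h_t-h_{t'}\|_1=|t-t'|$. Since $r_j$ is bounded, $\zeta_j\to0$.

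### A.4 Proof of Corollary 1

Risks are bounded, so the claims for the random threshold follow from Theorem 2. Deterministic labels have $R^*_{\rm H}=0$.

The zero threshold replaces $h$ by $\bar h=\mathbb I(h\ge1/2)$. Every binary rule $h'$ satisfies $|\bar h-h'|\le2|h-h'|$. Taking $h'$ to be a Bayes rule gives $R(\bar h)-R^*\le2(R(h)-R^*)$. This yields the factor 5 and both convergence claims.

Now suppose $r$ has no positive atom. It suffices to show that $J(h^{(n)})\to J^*$ implies $\|h^{(n)}-\bar h^{(n)}\|_1\to0$. Pass to a subsequence with $\mathbb E[h^{(n)}]\to t$. By (6) and Lemma 4, $F(t)=J^*$ and $\mathbb E[r(h_t-h^{(n)})]\to0$.

Since $P(r>0)\ge\theta$, we have $F(t')=t'-\theta$ for all $t'\ge P(r>0)$. Hence $t\le P(r>0)$, and $h_t=\mathbb I(r>\tau)$ for some $\tau\ge0$. Then
$$\mathbb E\big[|r-\tau|\,|h_t-h^{(n)}|\big]=\mathbb E\big[(r-\tau)(h_t-h^{(n)})\big]\to0.$$
So $h^{(n)}\to h_t$ in $L^1$ off $\{r=\tau\}$. On that set $h_t=0$, and convergence follows from $\mathbb E[h^{(n)}]\to t$. As $h_t$ is binary, also $\bar h^{(n)}\to h_t$. ∎

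### A.5 Proof of Proposition 1

(a) Take three points with masses $(1-\theta,\eta,\theta-\eta)$ and $a=(0,1,1)$. Let $w=(0,\frac{2\theta+\eta}{3\eta},\frac13)$, which arises from the rates $p=w/\max w$. Since $U(h)=\theta+\mathbb E[(1-2r)h]$, its minimizer is $h=(0,1,0)$. This rule has risk $\theta-\eta$, and $\eta>0$ is arbitrary.

(b) The rate is not constant and $\mathbb E[a(w-1)]=0$, so $w^\downarrow(0+)>1$. Since $a^\downarrow(0+)=1$, it follows that $A_-=\mathbb E[(r-1)_+]>0$. Also $A_+=\mathbb E[(1-r)_+]>0$, because $\mathbb E[r]<1$.

The map $z\mapsto\ell(z,1)=\ln(1+e^{-z})$ is onto $(0,\infty)$. Choose $g$ with $\ell(g,1)=KA_-$ on $\{r\le1\}$ and $\ell(g,1)=KA_+$ on $\{r>1\}$. The first term of
$$\big|\mathbb E[(1-r)\ell(g,1)]\big|+\mathbb E[r\,\ell(g,0)]$$
is then zero, and the second tends to zero as $K\to\infty$. So the infimum is zero. Along any minimizing sequence, $\mathbb E[r\,\mathbb I(g>0)]\le\mathbb E[r\,\ell(g,0)]/\ln2\to0$. Since $r>0$ almost surely, $P(g>0)\to0$. ∎

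### A.6 Proof of Proposition 2

Let $A=\mathbb E[(1-a)h]$ and $B=\mathbb E[a(1-h)]$. Then $R=A+B$, $w_-B\le V\le w_+B$, and $J=\max\{A-B+2V,\ B-A\}$. Since $\mathbb E[aw]=\mathbb E[a]$, we have $w_-\le1\le w_+$. The upper bound follows at once. For the lower bound,
$$(2-w_-)J\ge(A-B+2w_-B)+(1-w_-)(B-A)=w_-R.\qquad∎$$

### A.7 Proof of Theorem 3

For $0<\rho<1/2$, put $k=(1-\rho)/(1-2\rho)\in(1,\infty)$. Then $\rho/(1-2\rho)=k-1$ and $1/(1-\rho)=2-1/k$. For $c\in[1,2]$, the AM–GM inequality gives
$$\sup_{k>1}\Big\{3c-\frac ck-2(c-1)k\Big\}=3c-2\sqrt{2c(c-1)}=\Gamma(c),\tag{7}$$
because the optimizer $\sqrt{c/(2c-2)}$ lies in $[1,\infty]$.

First let $q=1$, and fix a small $\mu>0$. Take points $x_1$ and $x_2$ with masses $\theta-\rho\mu$ and $\mu$. Put the remaining mass on a point where $a=0$. Define two distributions by their values at $(x_1,x_2)$:
$$P_0:\ a=(1,\rho),\qquad\qquad P_1:\ a=\Big(\frac{\theta-\mu+\mu^{3/2}}{\theta-\rho\mu},\ 1-\sqrt\mu\Big).$$
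In both, choose the rates so that $pa=(1/2,\rho/2)$. The two distributions have the same prior and the same law of $(x,s)$.

The rate of $P_0$ is constant. For small $\mu$, the distribution $P_1$ has $1\ge a(x_1)>a(x_2)>1/2$ and $1\ge p(x_1)>p(x_2)$, so $P_1\in\mathcal M$. The Bayes risks are $\rho\mu$ under $P_0$ and $(1-\rho)\mu$ under $P_1$.

Let $z_n$ be the probability that the learner predicts "irrelevant" at $x_2$. It is the same under both distributions. The excess risk is at least $\mu(1-2\rho)z_n$ under $P_0$, and at least $\mu(1-2\sqrt\mu)(1-z_n)$ under $P_1$. Thus $c$-consistency forces $\limsup z_n\le(c-1)(k-1)$. Applying $\gamma$-robustness to $P_1$ and letting $\mu\to0$ gives
$$\gamma\ge1+\big(1-(c-1)(k-1)\big)\Big(2-\frac1k\Big)=3c-\frac ck-2(c-1)k.$$
By (7), $\gamma\ge\Gamma(c)$.

For general $q$, take the product of $q$ independent such constructions, with common $\mu$ and $\rho$ and with the given $\theta_j$. Embed its finite support in $\mathbb R^d$. Define $z_n$ by averaging, over $j$, the probability of predicting that label $j$ is irrelevant given that coordinate $j$ equals $x_2$. The same inequalities hold.

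Finally, a $\gamma$-robust learner with $\gamma<2$ would be 2-consistent, contradicting $\Gamma(2)=2$. ∎

### A.8 Proof of Theorem 4

Let $t_c$ be the point of the closed interval $\{t:F(t)\le cJ^*\}$ that is nearest to $\theta$. In particular, $t_1$ minimizes $F$.

**Lemma 5.** *For $c\in(1,2]$, we have $e(t_c)\le\Gamma(c)R^*$, and $r^\downarrow\le1$ on $(t_c,1)$.*

*Proof.* Write $t=t_c$. If $t\ge\theta$, the second claim follows from $z\,r^\downarrow(z)\le\theta$. If $t=\theta$, the first claim follows from Lemma 2.

*Case $t<\theta$.* Put
$$\Delta=\theta-t,\qquad\rho=r^\downarrow(t+),\qquad\alpha=a^\downarrow(t+),\qquad M=\int_t^1r^\downarrow.$$
By continuity, $F(t)=cJ^*$. For $z\in(t,\theta]$ we have $F(z)>F(t)\ge\Delta>|z-\theta|$, so $F(z)=u(z)$. Letting $z\downarrow t$ gives
$$cJ^*=u(t)=2M-\Delta\ge\Delta,\qquad u'(t+)=1-2\rho\ge0.\tag{8}$$
Hence $M\ge\Delta>0$ and $0<\rho\le1/2$, which proves the second claim.

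If $\alpha\le1/2$, then $e$ is non-decreasing on $[t,1]$, and $e(t)\le e(\theta)\le2R^*$. So assume $\alpha>1/2$. Monotonicity of $w^\downarrow$ gives
$$a^\downarrow\ge(\alpha/\rho)\,r^\downarrow\quad\text{almost everywhere on }(t,1).\tag{9}$$
Let $L=M/\rho-\Delta>0$. We bound both $R^*$ and $J^*$ from below in terms of $L$.

For $R^*$, let $B=\int_t^1a^\downarrow$, so that $\int_0^t(1-a^\downarrow)=B-\Delta$. On $(0,t)$ we have $a^\downarrow\ge1/2$. On $(t,1)$ we have $a^\downarrow\le\alpha$, and therefore $\min(a^\downarrow,1-a^\downarrow)\ge a^\downarrow(1-\alpha)/\alpha$. Using (9),
$$R^*\ge B-\Delta+\frac{1-\alpha}\alpha B=\frac B\alpha-\Delta\ge L.$$

For $J^*$, convexity gives $u(z)\ge u(t)+(1-2\rho)(z-t)$ for every $z$. Hence
$$(2-2\rho)F(z)\ge u(z)+(1-2\rho)(\theta-z)\ge2M-\Delta+(1-2\rho)\Delta=2\rho L,$$
so $J^*\ge\rho L/(1-\rho)$.

Substituting this bound and $M=\rho(L+\Delta)$ into (8) yields
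$$(1-2\rho)\Delta\le\rho L\Big(2-\frac c{1-\rho}\Big).$$
Since $c>1$, this rules out $\rho=1/2$. With $k$ as in Appendix A.7, identity (7) gives
$$\frac\Delta L\le(k-1)\Big(2-2c+\frac ck\Big)=3c-\frac ck-2(c-1)k-2\le\Gamma(c)-2.$$
By Lemma 2 and $L\le R^*$, we conclude that $e(t)\le2R^*+\Delta\le\Gamma(c)R^*$.

*Case $t>\theta$.* Replace $a^\downarrow$, $r^\downarrow$, $\theta$ and $t$ by
$$\tilde a(z)=1-a^\downarrow(1-z),\qquad\tilde r(z)=1-r^\downarrow(1-z),\qquad1-\theta,\qquad1-t.$$
This reflects the graphs of $u$, $e$ and $F$, and preserves $R^*$ and $J^*$. Both new functions are non-increasing with integral $1-\theta$, and $0\le\tilde a\le1$. The previous case did not use $r^\downarrow\ge0$, so only (9) needs to be checked again.

Here $1-\alpha=a^\downarrow(t-)$ and $1-\rho=r^\downarrow(t-)$, with $0<\rho\le1/2<\alpha$. Monotonicity of $w^\downarrow$ gives $a^\downarrow\le\frac{1-\alpha}{1-\rho}r^\downarrow$ on $(0,t)$. On $(1-t,1)$ we have $\tilde r\le\rho$, and so
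$$\tilde a\ge\alpha-\frac{1-\alpha}{1-\rho}(\rho-\tilde r)\ge\alpha-\frac\alpha\rho(\rho-\tilde r)=\frac\alpha\rho\,\tilde r.\qquad∎$$

Let $\kappa=(c-1)/4$. The population version of (3) is
$$\Phi(h)=[J(h)-cJ^*]_++\kappa\big(V(h)+2|\mathbb E[h]-\theta|\big).$$

**Lemma 6.** *Every rule $h$ with mean $t$ satisfies $\Phi(h)-\Phi(h_{t_c})\ge\kappa\big(|t-t_c|+G(h)\big)$.*

*Proof.* By (6), $\Phi(h)\ge\Phi(h_t)+\kappa G(h)$. It remains to compare $h_t$ with $h_{t_c}$. The first term of $\Phi$ vanishes at $h_{t_c}$. By Lemma 5 and $r^\downarrow\ge0$, we have $v(t)-v(t_c)\ge-|t-t_c|$.

Suppose $t_c$ lies between $t$ and $\theta$, endpoints included. Then $|t-\theta|-|t_c-\theta|=|t-t_c|$, so $\Phi(h_t)-\Phi(h_{t_c})\ge\kappa|t-t_c|$.

Otherwise $t_c\ne\theta$, and $t$ lies on the same side of $t_c$ as $\theta$. Then $F(t_c)-F(t_1)=(c-1)J^*$, and $t_c$ lies between $t_1$ and $\theta$. Also $J^*=F(t_1)\ge|\theta-t_1|>0$, so $0<|t_c-t_1|\le J^*$. Convexity gives $F(t)-cJ^*\ge(c-1)|t-t_c|$. Therefore
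$$\Phi(h_t)-\Phi(h_{t_c})\ge(c-1-3\kappa)|t-t_c|=\kappa|t-t_c|.\qquad∎$$

*Proof of Theorem 4.* Work on the event of Appendix A.3. There $|\inf_{\mathcal G}\hat J-J^*|\le\xi+\zeta$. Since $c\le2$ and $\kappa\le1/4$, it follows that $\sup_{\mathcal G}|\hat\Phi-\Phi|\le4\xi+2\zeta$. Also $\inf_{\mathcal H}\Phi\le\Phi(h_{t_c})+2\zeta$.

The empirical minimizer $h$ therefore has $\Phi(h)-\Phi(h_{t_c})\le8(\xi+\zeta)$. By Lemma 6, both $|\mathbb E[h]-t_c|$ and $G(h)$ are at most $\varepsilon=32(\xi+\zeta)/(c-1)$. Lemma 3 and the Lipschitz property of $e$ give
$$R(h)\le e(t_c)+\Psi(\varepsilon).$$
On $\mathcal M$, apply Lemma 5. On $\mathcal C$ we have $e=F$, so $e(t_c)\le cR^*$. Averaging over the labels completes the proof. ∎

To identify the endpoint $c=2$, note that $F$ is convex, dominates $|t-\theta|$, and equals it at $0$ and $1$. It is therefore 1-Lipschitz. Thus $F(\theta)\le J^*+|\theta-t_1|\le2J^*$, and $t_2=\theta$.

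### A.9 Proof of Theorem 5

(a) Take two equiprobable points. Let $a_1=(1-\varepsilon,\varepsilon)$ with $p_1=(1/2,1/2)$. Let $a_2=(1/2,1/2)$ with $p_2=(1-\varepsilon,\varepsilon)$. Make $(y_1,s_1)$ and $(y_2,s_2)$ independent given $x$. The second distribution exchanges the two labels.

Both distributions lie in $\mathcal M$, and they have the same priors and the same law of $(x,s)$. At each point, one order costs $\varepsilon/2$, the other costs $(1-\varepsilon)/2$, and a tie costs $1/4$. The exchange swaps the costs of the two orders. Hence the two ranking risks of any predictor sum to $1/2$.

(b) Take three equiprobable points. Let $a_1=(0,1,1)$ with $w_1=(0,2-\varepsilon/2,\varepsilon/2)$ and $p_1=w_1/2$. Let $a_2=(1,0,\varepsilon)$ with a constant rate. Then $R^*_{\rm H}=\varepsilon/6$. At the third point $r_1<r_2$, so every minimizing sequence of (4) eventually has $g_1>g_2$ there. But $y=(0,1)$ at that point with probability $1-\varepsilon$.

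(c) For a binary predictor and a pair with $y_j\ne y_k$, the ranking loss equals $\frac12\big(\mathbb I(f_j\ne y_j)+\mathbb I(f_k\ne y_k)\big)$. Summing over pairs gives $R_{\rm R}(f)\le\binom q2R_{\rm H}(f)$. Apply Corollary 1. ∎
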